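# When do the Shapley effects split into groups? Block-diagonal covariance matrices and Cauchy blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with a block-diagonal covariance matrix, the Sobol indices involving several blocks vanish, and the Shapley effects can be computed one block at a time. In this paper, we study the converse. It fails in every dimension: there are models whose inputs are all correlated and whose Sobol indices are exactly those of independent inputs. We prove that these models are given by Cauchy matrices. We then prove that, from any other irreducible block on which the output depends, at most one variable can be split off. In high dimension, for bounded spectra and coefficients of comparable sizes, we deduce that the indices split into small groups if and only if the covariance matrix has small blocks. We also prove an approximate version of this equivalence, with constants that do not depend on the dimension.

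## 1 Introduction

Global sensitivity analysis measures how much each of the random inputs $X_1,\dots,X_p$ of a model contributes to the variability of its output $Y$. The Sobol indices [17] attach a value to each set of inputs. The Shapley effects [13] aggregate them into one value per input and remain interpretable when the inputs are dependent. Both are functions of the $2^p$ explained variances $\operatorname{Var}(\mathbb E(Y|X_u))$.

For Gaussian linear models, these variances are explicit [14], but there are too many of them when $p$ is large. One can then sample permutations [18, 2], or exploit a structure of the model (see [12] for a recent account). Broto, Bachoc, Depecker and Martinez [6] showed that, for a block-diagonal covariance matrix, the explained variances add up over the blocks, so that each block can be treated separately. Broto, Bachoc, Clouvel and Martinez [5] built their high-dimensional estimators of the Shapley effects on this reduction, assuming blocks of bounded size.

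However, the reduction uses only the additivity of the explained variances, and independence is merely a sufficient condition for it. This raises a question which, to our knowledge, has not been considered. If the sensitivity indices split into groups, must these groups be independent?

For two inputs, the answer is contained in Hamilton's comparison of $R^2$ with $r_1^2+r_2^2$, where $r_i$ is the correlation of $X_i$ with $Y$ [9]. Equality holds when the correlation of the inputs is either $0$ or $2r_1r_2/(r_1^2+r_2^2)$. The comparison has been extended to more regressors [7, 16], but it remains a single relation, for the full set of inputs. In our problem, exponentially many relations have to hold simultaneously.

Here, we determine all the ways in which an irreducible block can be divided by its Sobol indices. If the output depends on the block, there are three. The block stays whole, or it loses one variable, or it falls apart into singletons. The last case occurs exactly for an explicit family of Cauchy matrices. We then work under the assumptions made in [5] on the spectrum and on the coefficients. We show that bounded blocks are necessary for a reduction to bounded groups, and that this conclusion is stable, uniformly in $p$.

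Several tools come from elsewhere. The additivity of Cauchy blocks amounts to the classical formula for the sum of the entries of an inverse Cauchy matrix ([15], [10, Section 1.2.3]). Our induction by deletion and conditioning is modelled on Tutte's treatment of connected matroids [19]. The use of induced subgraphs and of off-diagonal blocks of rank one is inspired by the recovery of a matrix from its principal minors [8, 11].

Section 2 contains the classification and Section 3 its consequences in high dimension. We conclude in Section 4. The proofs are gathered in the appendix.

## 2 Splitting of the sensitivity indices

### 2.1 Problem and notation

Let $X\sim\mathcal N(\mu,\Sigma)$, with $\Sigma=(\sigma_{ij})$ positive definite, and let $Y=\beta_0+\beta^TX$ with $\beta\ne0$. We write $[1:p]=\{1,\dots,p\}$ and $c:=\Sigma\beta=\operatorname{cov}(X,Y)$. For $u\subset[1:p]$, let $\Sigma_u$ be the corresponding principal submatrix. The explained variances and the Sobol indices are
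$$V(u):=\operatorname{Var}(\mathbb E(Y|X_u))=c_u^T\Sigma_u^{-1}c_u,\qquad S_u:=\frac1{\operatorname{Var}Y}\sum_{w\subset u}(-1)^{|u|-|w|}V(w).\tag{1}$$
We use $+$ and $-$ for unions and differences of sets, and we omit braces, as in $V(i)$ or $V(12)$. Let $V(i|u):=V(u+i)-V(u)$.

For $i\in w\subset[1:p]$, let $\phi_i(w)$ be the Shapley value of $i$ when only the inputs of $w$ are considered. It is the mean of $V(i|u)$, where $u$ is the set of predecessors of $i$ in a uniformly random ordering of $w$. As is well known (see [13]),
$$\phi_i(w)=\operatorname{Var}(Y)\sum_{u:\ i\in u\subset w}\frac{S_u}{|u|}.\tag{2}$$
The Shapley effects are $\eta_i:=\phi_i([1:p])/\operatorname{Var}Y$.

If $B$ is a partition of $[1:p]$, we write $B_{[i]}$ for the group containing $i$. The matrix $\Sigma_B$ is obtained from $\Sigma$ by setting the entries between different groups to zero.

**Proposition 1.** *For a partition $B$, the following properties are equivalent.*

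1. *$V(u)=\sum_{A\in B}V(u\cap A)$ for all $u$.*
2. *$S_u=0$ whenever $u$ meets two groups of $B$.*
3. *$\phi_i(w)=\phi_i(w\cap B_{[i]})$ for all $w$ and all $i\in w$.*

When they hold, we say that the model *splits along $B$*. The third property means that the Shapley effects can be computed group by group, whichever inputs are included in the study.

By the second property, there is a finest partition along which the model splits. It consists of the connected components of the hypergraph $\{u:S_u\neq0\}$. We call it the *Sobol partition* and denote it by $B^S$. As in [5], $B^*$ is the finest partition such that $\Sigma=\Sigma_{B^*}$, and its elements are called the *blocks*. Corollary 1 of [6] shows that $B^S$ is finer than $B^*$. Our aim is to find how much finer it can be. A block $E$ with $\beta_E=0$ plays no role in the model and is divided into singletons.

### 2.2 Cauchy blocks

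We say that a block $E$ is a *Cauchy block* if the $(c_i)_{i\in E}$ are non-zero and there are distinct positive numbers $(a_i)_{i\in E}$ such that
$$\sigma_{ij}=\frac{2c_ic_j}{a_i+a_j},\qquad i,j\in E.\tag{3}$$

Every choice of such $a_i$ and $c_i$ gives a model. Indeed, (3) is the Gram matrix of the linearly independent functions $\sqrt2c_ie^{-a_it}$ in $L^2(0,\infty)$. Thus the inputs are exponential averages, with different rates, of a single white noise. The coefficients are
$$\beta_i=\frac{a_i}{c_i}\prod_{j\in E-i}\frac{a_i+a_j}{a_i-a_j},$$
as one sees by evaluating the partial fraction expansion of $\prod_j(x-a_j)/(x+a_j)$ at its zeros.

**Proposition 2.** *Let $E\in B^*$ with $\beta_E\neq0$. Then $V(u)=\sum_{i\in u}V(i)$ for all $u\subset E$ if and only if $E$ is a Cauchy block. In this case, $V(i)=a_i$ and $\eta_i=a_i/\operatorname{Var}Y$ for $i\in E$.*

Hence, a Cauchy block has the same explained variances as $\sum_i\sqrt{a_i}Z_i$ with independent standard Gaussian inputs $Z_i$. Yet its squared correlations $4a_ia_j/(a_i+a_j)^2$ can all be arbitrarily close to one.

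**Remark 1.** Given $X_u$, the output is Gaussian with variance $\operatorname{Var}Y-V(u)$, and its conditional mean has distribution $\mathcal N(\mathbb EY,V(u))$. So the dependence in a Cauchy block is also invisible to every index defined as an expected discrepancy between the conditional and unconditional distributions of $Y$, as in [4].

**Remark 2.** Let $\Sigma$ be the Gram matrix of a full-rank design and $c$ the vector of inner products of its columns with a response. Then $V(u)$ is a regression sum of squares. Proposition 2 therefore describes all the data sets whose sequential sums of squares do not depend on the order of the regressors.

### 2.3 The Sobol partition

The next proposition is our main result.

**Proposition 3.** *Let $E\in B^*$ with $|E|\ge2$ and $\beta_E\ne0$. Exactly one of the following holds.*

- *(i) $E$ is a group of $B^S$.*
- *(ii) $|E|\geq3$, and $B^S$ divides $E$ into two groups $\{z\}$ and $E-z$.*
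- *(iii) $E$ is a Cauchy block, and $B^S$ divides it into singletons.*

No genericity assumption is made. In particular, if a block splits into two parts with at least two variables each, then all the interactions vanish *inside* these parts too.

**Corollary 1.** *Two distinct groups of $B^S$ with at least two elements each lie in different blocks, and so they are independent. If $B^S$ has no singleton, then $B^S=B^*$.*

Treating a block $E$ as in [6] involves $2^{|E|}$ explained variances. Proposition 3 shows that a finer splitting saves at most a factor two, unless $\beta_E=0$ or $E$ is a Cauchy block.

We now show that the three cases occur for every block size $q\geq3$, and that the last two are exceptional.

**Proposition 4.** *Fix $\Sigma$ and a block $E$ of size $q\ge3$.*

1. *Case (i) holds for all $\beta_E$ outside a union of at most $q2^{q-1}$ lines.*
2. *If $\Sigma_E$ is tridiagonal, then case (ii) holds for some $\beta_E$.*
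3. *In case (ii), there are distinct $i,j\in E-z$ such that $X_z$ and $X_i$ are independent, either marginally or conditionally on $X_j$.*

### 2.4 Examples

Take three inputs with unit variances and $\sigma_{12}=4/5$, $\sigma_{13}=3/5$, $\sigma_{23}=12/13$. For $Y=25X_1-104X_2+117X_3$, we have $c=(12,24,36)^T$, and (3) holds with $a_i=c_i^2$. All the interaction indices vanish and $\eta=(1,4,9)/14$, exactly as for $Z_1+2Z_2+3Z_3$.

For case (ii), take
$$\Sigma=\begin{pmatrix}9&4&0\\4&2&-1\\0&-1&5\end{pmatrix},\qquad\beta=\begin{pmatrix}3\\-6\\-1\end{pmatrix}.$$
On $\emptyset,\{2\},\{3\},\{2,3\}$, the function $V$ takes the values $0,\frac12,\frac15,1$. Adding the first input increases each of them by $1$. Thus $B^S=\{\{1\},\{2,3\}\}$.

## 3 Application to the Shapley effects in high dimension

### 3.1 Assumptions

We fix four positive constants and make the two assumptions below, which are Conditions 2 and 5 of [5]. No block structure is assumed.

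**Condition 1.** The spectrum of $\Sigma$ is contained in $[\lambda_{\inf},\lambda_{\sup}]$.

**Condition 2.** Every $|\beta_i|$ belongs to $[\beta_{\inf},\beta_{\sup}]$.

Let $\kappa:=\lambda_{\sup}/\lambda_{\inf}$ and $\nu:=\beta_{\sup}/\beta_{\inf}$. We fix an integer $m\geq1$ and set
$$L:=1+\max\Big(m,\ \big\lfloor\pi^{-2}\log(4\kappa)\log(4\kappa\nu^2)\big\rfloor\Big).\tag{4}$$

### 3.2 Exact splitting

**Proposition 5.** *Under Conditions 1 and 2, if the model splits along a partition whose groups have at most $m$ elements, then the blocks of $\Sigma$ have at most $L$ elements.*

Thus, given their other assumptions, the bounded block size required by the authors of [5] is equivalent to the existence of a splitting into bounded groups.

### 3.3 Approximate splitting

An exact classification could miss dense covariance matrices for which the indices almost split. We show that this does not happen. Define the *defect* of a partition $B$ by
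$$\Delta(B):=\max\big\{|V(i|u)-V(i|u')|\ :\ i\notin u\cup u',\ u\cap B_{[i]}=u'\cap B_{[i]}\big\}.$$
It vanishes if and only if the model splits along $B$. Since $\operatorname{Var}Y\ge p\lambda_{\inf}\beta_{\inf}^2$, it also controls the error of the group-by-group computation:
$$\sum_{i=1}^p\Big|\eta_i-\frac{\phi_i(B_{[i]})}{\operatorname{Var}Y}\Big|\le\frac{\Delta(B)}{\lambda_{\inf}\beta_{\inf}^2}.\tag{5}$$

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. For symmetric matrices, this norm dominates the operator norm. Let
$$d(B):=\min\big(\|\Sigma-\Sigma'\|_\infty+\|\beta-\beta'\|_\infty\big),$$
where the minimum is over all $(\Sigma',\beta')$ that satisfy Conditions 1 and 2 and split along $B$. By Proposition 5, all these matrices $\Sigma'$ have blocks of size at most $L$.

**Proposition 6.** *There are positive constants $C$, $\alpha$ and $\delta_0$, depending only on $m,\lambda_{\inf},\lambda_{\sup},\beta_{\inf},\beta_{\sup}$, with the following property. For every $p$, every model satisfying Conditions 1 and 2 and every partition $B$ with groups of size at most $m$,*
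$$\Delta(B)\le\delta_0\ \Longrightarrow\ d(B)\le C\Delta(B)^\alpha,\qquad\qquad d(B)\le\delta_0\ \Longrightarrow\ \Delta(B)\le Cd(B).$$

The main point is the uniformity in $p$. A small defect bounds the sum of all the weak covariances in a row, however many there are.

**Corollary 2.** *For a sequence of models satisfying Conditions 1 and 2, the following are equivalent.*

1. *There are partitions $B$ with uniformly bounded groups such that $\Delta(B)\to0$.*
2. *There are partitions $B'$ with uniformly bounded groups such that $\|\Sigma-\Sigma_{B'}\|_\infty\to0$.*

The examples of Section 2.4 show that one cannot always take $B'=B$.

### 3.4 Discussion about the assumptions

Neither condition can be removed from Proposition 5. A Cauchy block of any size has non-zero coefficients, so it satisfies Condition 2 after a rescaling of the inputs.

For Condition 1, take $a_i=e^{4i}$ and $c_i=e^{2i}$ in (3). This gives the stationary covariance $\sigma_{ij}=1/\cosh(2(i-j))$. Its off-diagonal row sums are at most $4/(e^2-1)<2/3$, so its spectrum lies in $[1/3,5/3]$ for every $p$.

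In both examples, there is a single block and the model splits into singletons.

## 4 Conclusion

We have found all the possible relations between the blocks of a Gaussian linear model and the groups into which its Sobol indices and Shapley effects split. Dependence can be completely hidden from these indices, but only in Cauchy blocks. Any other block on which the output depends loses at most one variable. In high dimension, under Conditions 1 and 2, splitting into bounded groups is equivalent to having bounded blocks, both exactly and approximately.

These results concern the reduction to groups and are not lower bounds for arbitrary algorithms. It would be interesting to parametrize all the matrices of case (ii), and to find the best exponent in Proposition 6, which our proof does not make explicit.

## References

[1] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38 (2017). arXiv:1609.09494.

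[2] L. Bell, N. Devanathan and S. Boyd. Efficient Shapley performance attribution for least-squares regression. arXiv:2310.19245.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] E. Borgonovo, G. B. Hazen and E. Plischke. A common rationale for global sensitivity measures and their estimation. *Risk Analysis* 36 (2016).

[5] B. Broto, F. Bachoc, L. Clouvel and J.-M. Martinez. Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780.

[6] B. Broto, F. Bachoc, M. Depecker and J.-M. Martinez. Sensitivity indices for independent groups of variables. *Math. Comput. Simulation* 163 (2019). arXiv:1801.04095.

[7] C. M. Cuadras. Interpreting an inequality in multiple regression. *Amer. Statist.* 47 (1993).

[8] G. M. Engel and H. Schneider. Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* 29 (1980).

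[9] D. Hamilton. Sometimes $R^2>r_{yx_1}^2+r_{yx_2}^2$: correlated variables are not always redundant. *Amer. Statist.* 41 (1987).

[10] D. E. Knuth. *The Art of Computer Programming*, vol. 1, 3rd ed. Addison-Wesley, 1997.

[11] R. Loewy. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.* 78 (1986).

[12] L. Monteiro, J. Morio, J. Demange-Chryst and F. Bachoc. High-dimensional reliability-oriented Shapley effects estimation. arXiv:2606.26826.

[13] A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.* 2 (2014).

[14] A. B. Owen and C. Prieur. On Shapley value for measuring importance of dependent inputs. *SIAM/ASA J. Uncertain. Quantif.* 5 (2017).

[15] S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.* 13 (1959).

[16] T. Shimono. Reading multiple regression from an ellipsoid inscribed in the unit hypercube. arXiv:2610.06536.

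[17] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Math. Modelling Comput. Exp.* 1 (1993).

[18] E. Song, B. L. Nelson and J. Staum. Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA J. Uncertain. Quantif.* 4 (2016).

[19] W. T. Tutte. Connectivity in matroids. *Canad. J. Math.* 18 (1966).

## Appendix

**Notation**

A *model* on a finite set $E$ is a pair $M=(\Sigma,c)$, with $\Sigma$ positive definite and $c\in\mathbb R^E$, possibly zero. Its function $V$ is given by (1). We set $\Omega=(\omega_{ij}):=\Sigma^{-1}$ and $\beta:=\Omega c$. Splitting is understood in the sense of the first property of Proposition 1. The model is *additive* if it splits into singletons. It is *connected* if the graph of the non-zero off-diagonal entries of $\Sigma$ is connected. The $e_i$ are the canonical basis vectors.

For $i,j\notin u$, let
$$\sigma_{ij|u}:=\sigma_{ij}-\Sigma_{i,u}\Sigma_u^{-1}\Sigma_{u,j},\qquad c_{i|u}:=c_i-\Sigma_{i,u}\Sigma_u^{-1}c_u.$$
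With $w=u+i$, block inversion gives
$$V(i|u)=\frac{c_{i|u}^2}{\sigma_{ii|u}},\qquad(\Sigma_w^{-1}c_w)_i=\frac{c_{i|u}}{\sigma_{ii|u}},\qquad(\Sigma_w^{-1})_{ii}=\frac1{\sigma_{ii|u}}.\tag{6}$$

We use three operations.

- The *restriction* to $w$ is $M_w:=(\Sigma_w,c_w)$. We write $M\setminus k:=M_{E-k}$.
- The *conditioned model* $M/k$, on $E-k$, has entries $\sigma_{ij|k}$ and $c_{i|k}$. Its function is $u\mapsto V(u+k)-V(k)$.
- The *dual* is $M^\vee:=(\Omega,\beta)$.

Since $(\Omega_u)^{-1}$ is the covariance matrix of $X_u$ given $X_{E-u}$, the function of the dual is $V^\vee(u)=V(E)-V(E-u)$, and
$$V^\vee(i|u)=V(i|E-u-i),\qquad M^\vee\setminus k=(M/k)^\vee,\qquad M^\vee/k=(M\setminus k)^\vee.\tag{7}$$

The three operations preserve splitting, along the induced partition. Duality also preserves connectedness. If $M$ splits along $\{A,A'\}$ and $k\in A'$, then $M$, $M\setminus k$ and $M/k$ have the same function on the subsets of $A$.

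**Proof of Proposition 1**

The first two properties are equivalent by Möbius inversion. The second implies the third by (2). Summing the third over $i\in w$ gives the first, because $\sum_{i\in w}\phi_i(w)=V(w)$. ∎

**Proof of Proposition 2**

**Lemma 1.** *If $u$ is the vertex set of a shortest path from $i$ to $j$, possibly with $i=j$, then $(\Sigma_u^{-1})_{ij}\neq0$.*

*Proof.* In the order of the path, $\Sigma_u$ is tridiagonal. Its corner cofactor is, up to sign, the product of the entries along the path. ∎

For any model, let $a_i:=V(i)=c_i^2/\sigma_{ii}$, $D:=\operatorname{diag}(a_i)$ and
$$N:=2cc^T-D\Sigma-\Sigma D.$$
The diagonal of $N$ is zero, and
$$V(u)-\sum_{i\in u}a_i=\frac12\operatorname{Tr}(\Sigma_u^{-1}N_u)=\sum_{i,j\in u,\ i<j}(\Sigma_u^{-1})_{ij}N_{ij}.\tag{8}$$
In particular, a pair $\{i,j\}$ is additive if and only if $\sigma_{ij}N_{ij}=0$.

Now let $M$ be connected with $c\ne0$, as is the restriction to a block with $\beta_E\neq0$. If (3) holds, its parameters are the $V(i)$ and $N=0$. Then $M$ is additive by (8).

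Conversely, assume that $M$ is additive. We prove that $N_{ij}=0$ by induction on the graph distance between $i$ and $j$. Apply (8) to a shortest path $u$ from $i$ to $j$. All the other pairs of $u$ are at a smaller distance, so $(\Sigma_u^{-1})_{ij}N_{ij}=0$, and Lemma 1 gives $N_{ij}=0$.

Thus $(a_i+a_j)\sigma_{ij}=2c_ic_j$ for all $i,j$. If $c_i\neq0$ and $\sigma_{ij}\ne0$, the left-hand side is non-zero, so $c_j\ne0$. By connectedness, no $c_j$ vanishes, and (3) holds. The $a_i$ are distinct because the squared correlations $4a_ia_j/(a_i+a_j)^2$ are smaller than one. The value of $\eta_i$ follows from (2). ∎

**Proof of Proposition 3**

We need five lemmas. The first one allows us to remove variables, the next three treat the basic configurations, and the last one is the induction.

**Lemma 2.** *Let $M$ be connected, with $|E|\geq2$.*

- *(a) For every $k\in E$, at least one of $M\setminus k$ and $M/k$ is connected.*
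- *(b) If $c\ne0$ and $M$ splits along $\{A,A'\}$, then $V(A)>0$ and $V(A')>0$.*

*Proof.* (a) Assume that $M\setminus k$ has several components. Each contains a neighbour of $k$. Two neighbours $i,j$ in different components satisfy $\sigma_{ij|k}=-\sigma_{ik}\sigma_{jk}/\sigma_{kk}\neq0$. So all the neighbours of $k$ lie in one component of $M/k$. Any other vertex is joined to a neighbour of $k$ by a path whose other vertices are not adjacent to $k$. The entries along this path are unchanged in $M/k$.

(b) Let $z\in A$ and let $u$ be a shortest path from $z$ to the support of $c$, ending at $j$. By Lemma 1, $(\Sigma_u^{-1}c_u)_z=(\Sigma_u^{-1})_{zj}c_j\neq0$. By (6) and the splitting,
$$0<V(z|u-z)=V(z|(u-z)\cap A)\le V(A).$$
The same argument applies to $A'$. ∎

**Lemma 3.** *Let $M$ be connected with $c\neq0$, and let it split along $\{A,A'\}$. If $\Sigma_{A,A'}$ has rank one, then $|A|=1$ or $|A'|=1$.*

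*Proof.* Write $\Sigma_{A,A'}=x_Ax_{A'}^T$ with $x\in\mathbb R^E$. For $u$ contained in $A$ or in $A'$, let
$$\zeta(u):=x_u^T\Sigma_u^{-1}x_u,\qquad\xi(u):=x_u^T\Sigma_u^{-1}c_u,\qquad P(u):=(\zeta(u),\xi(u),\xi(u)^2).$$
For $u\subset A$ and $w\subset A'$, conditioning on $u$ gives
$$V(u+w)-V(u)=(c_w-\xi(u)x_w)^T\big(\Sigma_w-\zeta(u)x_wx_w^T\big)^{-1}(c_w-\xi(u)x_w).$$
The matrix in parentheses is positive definite, so $\zeta(u)\zeta(w)<1$. By the Sherman–Morrison formula,
$$0=V(u+w)-V(u)-V(w)=\frac{\zeta(u)\xi(w)^2-2\xi(u)\xi(w)+\xi(u)^2\zeta(w)}{1-\zeta(u)\zeta(w)}.\tag{9}$$
Hence the spans of $\{P(u):u\subset A\}$ and $\{P(w):w\subset A'\}$ are orthogonal for a non-degenerate bilinear form on $\mathbb R^3$. One of them, say the first, has dimension at most one. As $\zeta(A)>0$, we have $P(u)=t_uP(A)$ for all $u\subset A$, with scalars $t_u$.

Suppose that $\xi(A)=0$. Then $\xi$ vanishes on the subsets of $A$, and also on those of $A'$, by (9) with $u=A$. Let $u$ be a shortest path from the support of $c$ to that of $x$, with ends $i$ and $j$. An edge between $A$ and $A'$ has both ends in the support of $x$, so $u$ lies on one side. Lemma 1 gives $\xi(u)=x_j(\Sigma_u^{-1})_{ji}c_i\ne0$, a contradiction.

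So $\xi(A)\ne0$, and the last two coordinates of $P$ give $t_u^2=t_u$. Every $z\in A$ with $x_z\ne0$ therefore satisfies $\zeta(z)=\zeta(A)$, that is,
$$x_z^2=\sigma_{zz}\,x_A^T\Sigma_A^{-1}x_A.$$
By the equality case of the Cauchy–Schwarz inequality, $\Sigma_A^{-1}x_A$ is proportional to $e_z$. This can hold for only one $z$. Thus $x_A$ is proportional to $e_z$, and so is $\Sigma_Ae_z$. No edge joins $A-z$ to $A'+z$, and so $A=\{z\}$. ∎

We say that a model on $\{1,2\}$ is *regular* if $c_1c_2\beta_1\beta_2\ne0$. Equivalently, $V(1)$, $V(2)$, $V(1|2)$ and $V(2|1)$ are positive. For such a model, let
$$\tau(M):=\det(\Sigma)\,\frac{\beta_1\beta_2}{c_1c_2}.$$
This number is unchanged by a rescaling of the inputs. If $\rho$ is their correlation, then
$$\tau^2=\frac{V(1|2)V(2|1)}{V(1)V(2)},\qquad\rho^2V(12)^2=V(1)V(2)(1-\tau)^2,\qquad\tau(M^\vee)=\frac1{\tau(M)}.\tag{10}$$
The last identity is immediate. For the other two, take unit variances and note that $V(1|2)=(1-\rho^2)\beta_1^2$ and $\rho V(12)=c_1c_2-(1-\rho^2)\beta_1\beta_2$.

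We also record an identity for models on $\{1,2,z\}$ such that $N_{1z}=N_{2z}=0$. By (8) and block inversion,
$$V(12z)-V(12)-V(z)=N_{12}\big(\omega_{12}-(\Sigma_{\{1,2\}}^{-1})_{12}\big)=N_{12}\frac{\omega_{1z}\omega_{2z}}{\omega_{zz}}.\tag{11}$$

**Lemma 4.** *Let $A=\{1,2\}$ and let $M$ be a connected model on $A+z$ that splits along $\{A,\{z\}\}$. Assume that $M_A$ is not additive. Then $M_A$ and $M/z$ are regular, $V(1)\ne V(2)$, and $\tau:=\tau(M_A)=-\tau(M/z)$. Moreover, there is $i\in A$ such that:*

- *if $\tau>0$, then $V(z)=\tau V(i)$ and $\Sigma_{A,z}$ is proportional to $e_i$;*
- *if $\tau<0$, then $V(z)=V(i|A-i)/|\tau|$ and $\Sigma_{A,z}$ is proportional to $\Sigma_Ae_i$.*

*Proof.* We have $N_{12}\ne0$. If $\sigma_{1z}\sigma_{2z}\ne0$, then $N_{1z}=N_{2z}=0$, and (11) gives $\omega_{1z}\omega_{2z}=0$. After exchanging $1$ and $2$ if necessary, we thus have $\sigma_{2z}=0$ or $\omega_{2z}=0$.

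*Step 1: the case $\sigma_{2z}=0$.* Take unit variances. By connectedness, $\rho:=\sigma_{12}$ and $s:=\sigma_{1z}$ are non-zero. By Lemma 2(b), $c_z\neq0$. Let $b:=\Sigma_A^{-1}c_A$, so that
$$c_1=b_1+\rho b_2,\qquad c_2=\rho b_1+b_2,\qquad c_{1|2}=c_1-\rho c_2=(1-\rho^2)b_1,$$
and $V(1|2)=c_{1|2}b_1$. The pair $\{1,z\}$ is additive and has covariance $s$, both in $M$ and in $M/2$. Hence
$$s(c_1^2+c_z^2)=2c_1c_z,\qquad s(c_{1|2}b_1+c_z^2)=2c_{1|2}c_z.$$
The left-hand sides are non-zero, so $c_1b_1\ne0$. Eliminating $s$ gives $c_z^2(c_1-c_{1|2})=c_1c_{1|2}(c_1-b_1)$, that is,
$$c_z^2c_2=(1-\rho^2)c_1b_1b_2.$$
So $c_2$ and $b_2$ can only vanish together. Since $c_2-b_2=\rho b_1\neq0$, neither does. Thus $M_A$ is regular and $V(z)=\tau V(1)$, which forces $\tau>0$.

The model $M/z$ has the same function as $M_A$, but its squared correlation is $\rho^2/(1-s^2)\ne\rho^2$. The first identity of (10) gives $\tau(M/z)=\pm\tau$, and the second excludes the plus sign.

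Finally, if $V(1)=V(2)$, then $V(1|2)=V(2|1)=\tau V(1)=V(z)$. In $M/2$, the pair $\{1,z\}$ would be connected and additive with two equal parameters, contradicting Proposition 2.

*Step 2: the case $\omega_{2z}=0$.* Step 1 applies to $M^\vee$. By (7) and the splitting, $V^\vee(z)=V(z)$ and $V^\vee(i)=V(i|A-i)$ for $i\in A$. By (7) and (10),
$$\frac1{\tau(M/z)}=\tau(M^\vee\setminus z)=-\tau(M^\vee/z)=-\frac1\tau,$$
and this number is positive. We obtain $\tau<0$, $V(z)=V(1|2)/|\tau|$ and $V(1)-V(2)=V(1|2)-V(2|1)\ne0$. Lastly, $\Sigma_A^{-1}\Sigma_{A,z}=-\Omega_{A,z}/\omega_{zz}$ is proportional to $e_1$. ∎

**Lemma 5.** *Let $M$ split along $A=\{1,2\}$ and $A'=\{3,4\}$. If $\Sigma_{A,A'}$ is invertible, then $M_A$ is additive.*

*Proof.* Assume the contrary. The four models $M\setminus3$, $M\setminus4$, $M/3$ and $M/4$ have the same non-additive function on $A$, so $1$ and $2$ are adjacent in each of them. In each of them, the covariance of the third variable with $A$ is a non-trivial combination of the columns of $\Sigma_{A,A'}$, hence is non-zero. So Lemma 4 applies to all four.

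Let $\tau:=\tau(M_A)$ and $g:=V(1)-V(2)=V(1|2)-V(2|1)\neq0$. Since $V(1|2)-V(1)=V(2|1)-V(2)\ne0$, (10) gives $|\tau|\ne1$.

The restrictions to $A$ of $M\setminus3$ and $M\setminus4$ have invariant $\tau$. By Lemma 4, those of $M/3$ and $M/4$ have invariant $-\tau$. By Lemma 4 again, one of the two numbers
$$V(3)-V(4),\qquad V(3|4)-V(4|3)$$
belongs to $\{0,\pm\tau g\}$ and the other to $\{0,\pm g/\tau\}$. These two numbers are equal, so they are zero.

As $V(3)=V(4)$ and $g\neq0$, the index $i$ of Lemma 4 is the same for $M\setminus3$ and $M\setminus4$. The two columns of $\Sigma_{A,A'}$ are then proportional, a contradiction. ∎

**Lemma 6.** *A connected model that splits along $\{A,A'\}$, with $|A|\ge2$ and $|A'|\ge2$, is additive.*

*Proof.* Let $M$ be a counterexample with the smallest number of variables. Then $c\ne0$, and we may assume that $M_A$ is not additive.

*Step 1: the sizes of the two sides.* For $k\in A'$, both $M\setminus k$ and $M/k$ are non-additive on $A$, and one of them is connected. By minimality, $|A'|=2$. By Lemma 3, $\Sigma_{A,A'}$ has rank two. By Lemma 5, $|A|\ge3$.

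*Step 2: an element of $A'$ has only one neighbour.* There are distinct $i,j\in A$ and $w\subset A-i-j$ such that $V(i|w+j)\neq V(i|w)$. Choose $k\in A-i-j$. The dual is also a minimal counterexample, to which Step 1 applies. By (7) and the splitting, it has the same property with $A-i-j-w$ in place of $w$. So we may assume that $k\notin w$.

Then $M\setminus k$ is not additive, and by minimality it is not connected. One of its components $H$ is such that $M_H$ is not additive. Let $F:=E-H-k$, which is not empty.

Suppose that $f\in F\cap A$. As $f$ has no neighbour in $H$, both $M\setminus f$ and $M/f$ restrict to $M_H$ on $H$. Both are non-additive and one is connected, which contradicts minimality because $|A|\geq3$. Hence $F\subset A'$. If $F=A'$, only row $k$ of $\Sigma_{A,A'}$ is non-zero, which contradicts Step 1. So $A'=\{z,z'\}$ with $F=\{z\}$, and $k$ is the only neighbour of $z$.

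*Step 3: reduction to three variables.* Using Lemma 2(a), remove the elements of $A-k$ one at a time, by deletion or conditioning, keeping the model connected. These elements are not adjacent to $z$, so the remaining entries of row $z$ never change.

We obtain a connected model on $\{k,z,z'\}$ that splits along $\{\{k\},A'\}$ and in which $z$ and $z'$ are uncorrelated. It is therefore additive. Its value on $A'$ is still $V(A')$, which is positive by Lemma 2(b). By Proposition 2, it is a Cauchy block. This is impossible, since (3) has no zero entry. ∎

We can now prove Proposition 3. The model $M_E$ is connected and $c_E=\Sigma_E\beta_E\ne0$. If it is additive, we are in case (iii) by Proposition 2. Otherwise, some group $A\subset E$ of $B^S$ has at least two elements. Lemma 6 gives $|E-A|\le1$, which is case (i) or (ii). Corollary 1 follows, since each block contains at most one group of $B^S$ that is not a singleton. ∎

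**Proof of Proposition 4**

Fix $z\in E$. For each $j\in E$, choose a shortest path $u_j$ from $z$ to $j$ and define the linear form
$$f_j(c):=(\Sigma_{u_j}^{-1}c_{u_j})_z\big/\sqrt{(\Sigma_{u_j}^{-1})_{zz}}.$$
By (6), $f_j(c)^2=V(z|u_j-z)$. If $E$ is ordered by distance to $z$, these forms are triangular, with a non-zero diagonal by Lemma 1. They are thus linearly independent.

If $\{z\}\in B^S$, all the $f_j(c)^2$ are equal. This confines $c_E$, and hence $\beta_E$, to $2^{q-1}$ lines. The union over $z$ gives the first statement.

Assume that $E=[1:q]$, that $\Sigma_E$ is tridiagonal, and take $z=1$. For $u\subset[2:q]$, let $j\geq1$ be the largest integer with $[2:j]\subset u$. The other elements of $u$ have no neighbour in $[1:j]$, so $V(1|u)=f_j(c)^2$. Choose $c_E$ such that all the $f_j(c)$ are equal to $1$. Then $\{1\}\in B^S$. Since $\sigma_{13}=0$, the block is not a Cauchy block, and we are in case (ii).

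For the third statement, assume that $\sigma_{iz}\neq0$ and $\sigma_{iz|j}\ne0$ for all distinct $i,j\in E-z$. Then all the $N_{iz}$ vanish. The entries $(i,z)$ and $(j,z)$ of $\Sigma_{\{i,j,z\}}^{-1}$ are non-zero, so (11) gives $N_{ij}=0$. By (8), the block is additive, which excludes case (ii). ∎

**Proof of Proposition 5**

The groups of $B^S$ have at most $m$ elements, and $\beta_E\ne0$ for every block $E$. By Proposition 3, a block that is not a Cauchy block has at most $m+1$ elements.

Let $E$ be a Cauchy block of size $q\ge2$. By additivity and (6),
$$a_i=V(i|E-i)=\beta_i^2/\omega_{ii}\in[\beta_{\inf}^2\lambda_{\inf},\ \beta_{\sup}^2\lambda_{\sup}].$$
We use the following result [1, Theorem 2.1, Corollary 3.2 and the bound following it]. Let $D$ be diagonal with entries in $[a,b]$, where $0<a<b$, and let $Z$ be a $q\times q$ matrix such that $DZ+ZD$ has rank one. Then the singular values of $Z$, in decreasing order, satisfy
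$$s_{1+k}(Z)\le4\exp\big(-\pi^2k/\log(4b/a)\big)\,s_1(Z),\qquad1\le k<q.$$
Here $D\Sigma_E+\Sigma_ED=2c_Ec_E^T$ and $b/a=\kappa\nu^2$. Taking $k=q-1$ gives $\pi^2(q-1)\le\log(4\kappa)\log(4\kappa\nu^2)$. ∎

**Proof of Proposition 6**

In this proof, $C_{\sup}$ is a constant that may change from line to line. All constants, and the meaning of "small", depend only on the five parameters of the statement.

For the first implication, let $\delta:=\Delta(B)$ be small and positive, the case $\delta=0$ being trivial. We work with the dual model $(\Omega,\beta)$, which has the same defect by (7). Let $\mathcal K_E$ be the set of pairs $(\Omega,\beta)$ on $E$ such that the spectrum of $\Omega$ lies in $[1/\lambda_{\sup},1/\lambda_{\inf}]$ and $\beta$ satisfies Condition 2. These compact semi-algebraic sets are stable under restrictions and direct sums. Restriction does not increase the defect.

*Step 1: the large entries.* We use the Łojasiewicz inequality [3, Corollary 2.6.7]. If $f,g$ are continuous semi-algebraic functions on a compact semi-algebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C_1|f|^\alpha$ for some $C_1$ and some $\alpha\in(0,1]$.

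Let $|E|\le L+1$ and let $f$ be the defect on $\mathcal K_E$, for a partition of $E$ with groups of size at most $m$. Its zero set is not empty, as it contains the diagonal models. We apply the inequality to two functions $g$. The first is the distance to this zero set, for the norm $\|\Omega\|_\infty+\|\beta\|_\infty$. The second, for $|E|=L+1$, is
$$\min_{\emptyset\ne A\subsetneq E}\ \max_{i\in A,\,j\notin A}|\omega_{ij}|,$$
which vanishes on the zero set by Proposition 5 and duality. There are finitely many cases up to relabelling, so $C_1$ and $\alpha$ can be chosen once for all.

Let $\theta:=C_1\delta^\alpha$, and let $G$ be the partition of $[1:p]$ into the components of the graph $\{|\omega_{ij}|>\theta\}$. The bound on the second function shows that this graph has no connected subset of size $L+1$. So the groups of $G$ have at most $L$ elements.

On each group of $G$, replace the model by a nearest one with zero defect, and take the direct sum. We obtain $(\Omega',\beta')\in\mathcal K_{[1:p]}$, which splits along $B$ and satisfies
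$$\|\Omega_G-\Omega'\|_\infty\le\theta,\qquad\|\beta-\beta'\|_\infty\le\theta.\tag{12}$$
It remains to bound the row sums of $\Omega-\Omega_G$.

*Step 2: conditioning on a scattered set.* Call a set $T$ *scattered* if it has at most one element in each group of $B$ and in each group of $G$. Let $\omega_{ij|u}$ and $\beta_{i|u}$ be the conditioned entries of the dual model, and set
$$\rho_{ij|u}:=\frac{\omega_{ij|u}}{\sqrt{\omega_{ii|u}\omega_{jj|u}}},\qquad r_{i|u}:=\frac{\beta_{i|u}}{\sqrt{\omega_{ii|u}}}.$$
We have $\omega_{ii|u}\in[1/\lambda_{\sup},1/\lambda_{\inf}]$, $r_{i|u}^2=V^\vee(i|u)$ and
$$r_{i|u+j}=\frac{r_{i|u}-\rho_{ij|u}r_{j|u}}{\sqrt{1-\rho_{ij|u}^2}},\qquad\rho_{ij|u+k}=\frac{\rho_{ij|u}-\rho_{ik|u}\rho_{jk|u}}{\sqrt{(1-\rho_{ik|u}^2)(1-\rho_{jk|u}^2)}}.\tag{13}$$

In the rest of this step, $u\subset T$ and $i,j,k$ are distinct elements of $T-u$. By definition of the defect, $|r_{i|u}^2-r_{i|\emptyset}^2|\le\delta$. So, for small $\delta$, there are positive constants $\ell,R$ such that $\ell\le|r_{i|u}|\le R$. With $\rho=\rho_{ij|u}$, (13) gives
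$$\delta\ge|r_{i|u+j}^2-r_{i|u}^2|=\frac{|\rho|}{1-\rho^2}\,\big|2r_{i|u}r_{j|u}-\rho(r_{i|u}^2+r_{j|u}^2)\big|.$$
Setting $\rho_0:=\ell^2/(2R^2)$ and $\delta':=\delta/\ell^2$, we deduce that
$$|\rho_{ij|u}|\le\rho_0\quad\Longrightarrow\quad|\rho_{ij|u}|\le\delta'.\tag{14}$$

We show by induction on $|u|$ that $|\rho_{ij|u}|\le\delta'$ always holds. For $u=\emptyset$, we have $|\rho_{ij|\emptyset}|\le\lambda_{\sup}\theta\le\rho_0$, and (14) applies. If the bound holds for $u$, then (13) gives $|\rho_{ij|u+k}|\le\delta'/(1-\delta')\le\rho_0$, and (14) applies again. Thus the errors do not accumulate, whatever the size of $T$.

For small $\delta$ we have $\delta'R<\ell$. So, by (13), $r_{i|u}$ keeps its sign when $u$ grows. This sign is that of $\beta_i$, and consequently
$$|r_{i|u}-r_{i|\emptyset}|\le\delta/(2\ell).\tag{15}$$

*Step 3: the sum of the small entries.* Let $i\notin u$ be such that $u+i$ is scattered and the products $\omega_{ij}\beta_j$, $j\in u$, are all non-negative or all non-positive. Let $s:=\sum_{j\in u}|\omega_{ij}|$ and $h:=(\Omega_u)^{-1}\beta_u$. By (6), $h_j=r_{j|u-j}/\sqrt{\omega_{jj|u-j}}$. By Step 2, $h_j$ has the sign of $\beta_j$ and $|h_j|\ge\ell\sqrt{\lambda_{\inf}}$. Hence
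$$\ell\sqrt{\lambda_{\inf}}\,s\le\Big|\sum_{j\in u}\omega_{ij}h_j\Big|=|\beta_i-\beta_{i|u}|=\big|r_{i|\emptyset}\sqrt{\omega_{ii}}-r_{i|u}\sqrt{\omega_{ii|u}}\big|.$$
Step 2 also gives $|\omega_{ij}|\le C_{\sup}\delta$ for $j\in u$, so
$$0\le\omega_{ii}-\omega_{ii|u}\le\lambda_{\sup}\sum_{j\in u}\omega_{ij}^2\le C_{\sup}\delta s.$$
With (15), we get $s\le C_{\sup}\delta(1+s)$. Thus $s\le C_{\sup}\delta$ for small $\delta$.

Now fix $i$. Each index shares a group of $B$ or $G$ with at most $m+L-2$ others. A greedy colouring therefore divides the complement of $B_{[i]}\cup G_{[i]}$ into at most $m+L-1$ scattered sets, which remain scattered when $i$ is added. We divide each of them according to the sign of $\omega_{ij}\beta_j$ and apply the previous bound. The at most $m$ entries with $j\in B_{[i]}-G_{[i]}$ are bounded by $\theta$. Thus
$$\|\Omega-\Omega_G\|_\infty\le m\theta+C_{\sup}\delta,$$
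and (12) gives $\|\Omega-\Omega'\|_\infty\le C_{\sup}\delta^\alpha$.

*Step 4: inversion.* Let $\Sigma':=(\Omega')^{-1}$. The Gaussian linear model with parameters $\Sigma'$ and $\beta'$ satisfies Conditions 1 and 2, and it splits along $B$ by duality. Its blocks have at most $L$ elements, so $\|\Sigma'\|_\infty\le\sqrt L\lambda_{\sup}$. For small $\delta$, the Neumann series gives
$$\|\Sigma-\Sigma'\|_\infty\le2\|\Sigma'\|_\infty^2\|\Omega-\Omega'\|_\infty\le C_{\sup}\delta^\alpha.$$
Together with (12), this proves the first implication.

*Step 5: the second implication.* Let $(\Sigma',\beta')$ attain $\varepsilon:=d(B)$, assumed small. Let $c':=\Sigma'\beta'$ and let $V'$ be the corresponding function. By Proposition 5, the blocks of $\Sigma'$ have at most $L$ elements. Therefore $\|c'\|_\infty\le C_{\sup}$, $\|c-c'\|_\infty\le C_{\sup}\varepsilon$ and, for all $w$, $\|(\Sigma'_w)^{-1}\|_\infty\le\sqrt L/\lambda_{\inf}$.

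The Neumann series gives $\|\Sigma_w^{-1}-(\Sigma'_w)^{-1}\|_\infty\le C_{\sup}\varepsilon$. By (6),
$$V(i|w-i)=\frac{(\Sigma_w^{-1}c_w)_i^2}{(\Sigma_w^{-1})_{ii}},$$
and the denominator is at least $1/\lambda_{\sup}$ in both models. Hence $|V(i|u)-V'(i|u)|\le C_{\sup}\varepsilon$ for all $i\notin u$. As $V'$ has zero defect, $\Delta(B)\le C_{\sup}\varepsilon$. ∎

**Proof of Corollary 2**

If $\Delta(B)\to0$, take $\Sigma'$ attaining $d(B)$ and let $B'$ be its partition into blocks. The groups of $B'$ are bounded by Proposition 5. By Proposition 6,
$$\|\Sigma-\Sigma_{B'}\|_\infty\le\|\Sigma-\Sigma'\|_\infty\to0.$$

Conversely, $(\Sigma_{B'},\beta)$ satisfies Conditions 1 and 2 and splits along $B'$. So $d(B')\le\|\Sigma-\Sigma_{B'}\|_\infty\to0$, and Proposition 6 gives $\Delta(B')\to0$. ∎
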